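\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\title{Exact Scenery Controllers and the Cost of Implicit\\ ReLU Realization of Self-Similar Curves}
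\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the polygons \(\Gamma_n\) and the limit curve produced by a polygonal refinement rule.
They have ReLU parametrizations of fixed width and depth \(O(n)\), and we ask whether they also
have small implicit descriptions. For similarities satisfying the open set condition, they do.
For each fixed \(\eta\in(0,1)\), a network of fixed width, depth \(O(n)\) and bounded weights
computes the distance to \(\Gamma_n\) everywhere with relative error at most \(\eta\). In
particular, its zero set is exactly \(\Gamma_n\). The proof uses an exact controller whose state
is the configuration of all pieces near the input at the current scale.

Without separation, efficient implicit descriptions can fail to exist, unless
\(\NP\subset\Ppoly\). We construct one planar rule, made of rational similarities, whose limit
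curve has implicit approximations of accuracy \(2^{-n}\) and polynomial cost if and only if
\(\NP\subset\Ppoly\). Here the cost bounds both the number of neurons and the logarithm of the
largest weight. For a second planar rule, made of similarities with real coefficients, the
nonuniform exponential time hypothesis forces cost at least \(2^{cn/\log^3n}\) for infinitely many
\(n\), close to the trivial upper bound \(2^{O(n)}\). Both curves have parametrizations of
accuracy \(2^{-n}\) and cost \(O(n)\).
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{Background and motivation}

A network can represent a fractal curve in two ways. It can output the point of the curve with a
given parameter, or it can take a point of space and report whether that point lies on the curve.

The parametric problem is now well understood. Daubechies et al.\ \cite{refinable} realized scalar
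binary refinement iterates by ReLU networks of fixed width and linear depth. Bolorkhuu and
Gantumur \cite{loop} treated \(M\)-ary refinement of curves by transporting the residual orbit
exactly on a polygonal loop, with applications to Koch, dragon and Hilbert-type polygons. Later
papers cover affine, nonstationary and multivariate rules \cite{affine,LW,tensor,atlas}. None of
these theorems is affected by self-intersections of the curve.

The implicit problem was studied earlier by Dym, Sober and Daubechies \cite{fractals}. For a
system of invertible affine contractions that sends a compact polyhedron to \emph{disjoint}
subsets of itself, they describe the \(n\)th iterate exactly by the sign of a network of fixed
width and depth \(O(n)\). When the pieces touch, as they do for every curve, they assume the open
set condition with a polyhedral open set and obtain a pointwise approximation of an indicator
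function. They note that their construction gives no exact description in that case.

The duality between the two problems is named in \cite{loop} as the original motivation of that
work. It raises a basic question. Does the recursion that makes a curve cheap to generate also
make it cheap to recognize? We show that for similarities the answer is yes under the open set
condition, and that it is no in general, under a complexity assumption that cannot be avoided.

\subsection{Main results}

Let \(\Ups_{W,L}(\ReLU;d,N)\) denote the maps \(\R^d\to\R^N\) computed by ReLU networks of width
\(W\) and depth \(L\). A \emph{polygonal generator} is a list of affine contractions
\(S_0,\dots,S_{M-1}\) of \(\R^p\) that send the unit segment \(\Gamma_0\) to the consecutive
edges of a polygonal chain with the same endpoints. Its polygons are
\(\Gamma_{n+1}=\bigcup_jS_j\Gamma_n\), and \(K\) is their limit.

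The first result applies to any polyhedral seed, and in particular to \(\Gamma_0\).

\begin{theorem}
\label{thm:intro-positive}
Let \(S_0,\dots,S_{M-1}\) be contracting similarities of \(\R^p\) satisfying the open set
condition. Let \(X_0\) be a nonempty finite union of compact convex polytopes, put
\(X_{n+1}=\bigcup_jS_jX_n\), and fix \(0<\eta<1\). Then there are constants \(C_0,C_1,C_2\) and
networks \(\Phi_n\in\Ups_{C_0,C_1n}(\ReLU;p,1)\), with weights and biases bounded by \(C_2\),
such that
\[
(1-\eta)\dist(x,X_n)\le\Phi_n(x)\le\dist(x,X_n),\qquad x\in\R^p,\quad n\ge1 .
\]
In particular, the zero set of \(\Phi_n\) is exactly \(X_n\).
\end{theorem}

For similarities, this supplies the exact description missing from the touching case of
\cite{fractals}. The open set may have fractal boundary, the ratios may differ, and the rotations
may generate an infinite group. The hypothesis holds for every planar similarity generator whose
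limit parametrization is injective (Corollary~\ref{cor:simple}).

For lower bounds we ask much less of the network. An \emph{\(\varepsilon\)-indicator} of a
compact set \(X\) is a function \(\Phi\) with
\[
\Phi\le0\ \text{ on }X,\qquad \Phi(x)\ge1\ \text{ whenever }\dist(x,X)\ge\varepsilon .
\]
A network has \emph{cost} at most \(s\) if it has at most \(s\) hidden neurons and its weights
and biases are real numbers of absolute value at most \(2^s\). There is no other restriction on
width or depth. Every generator has parametrizations of accuracy \(2^{-n}\) and cost \(O(n)\)
(Proposition~\ref{prop:parametric}). As usual, \(\NP\subset\Ppoly\) means that satisfiability has
Boolean circuits of polynomial size.

\begin{theorem}
\label{thm:intro-hard}
For every \(\alpha>1\) there is a planar polygonal generator, consisting of similarities with
rational coefficients, whose limit \(K\) has Hausdorff dimension at most \(\alpha\) and for which
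the following statements are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \(K\) has \(2^{-n}\)-indicators of cost \(n^{O(1)}\).
\item The limit of every polygonal generator with rational coefficients, in every dimension, has
\(2^{-n}\)-indicators of cost \(n^{O(1)}\).
\item \(\NP\subset\Ppoly\).
\end{enumerate}
Statement \textup{(iii)} also follows if the polygons \(\Gamma_n\) of this generator have
\(2^{-n}\)-indicators of polynomial cost, or if they are the zero sets of rational networks of
polynomial total bit length.
\end{theorem}

Listing all pieces of a sufficiently fine level always gives indicators of cost \(2^{O(n)}\).
Under a stronger assumption, stated in \S\ref{ss:circuits}, this is nearly the best possible.

\begin{theorem}
\label{thm:intro-eth}
There is a planar polygonal generator, consisting of similarities with explicit real
coefficients, with the following property. If the nonuniform exponential time hypothesis holds,
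then for some \(c>0\) and infinitely many \(n\), every \(2^{-n}\)-indicator of its limit has cost
at least \(2^{cn/\log^3n}\).
\end{theorem}

Both lower bounds come from reductions to proximity to one fixed curve. They therefore give a
consequence that does not involve networks: a rational self-similar curve that is computable in
polynomial time if and only if \(\mathrm P=\NP\) (Corollary~\ref{cor:pixel}). We also show that,
unless \(\NP\subset\Ppoly\), the distance estimate of Theorem~\ref{thm:intro-positive} does not
extend from similarities to affine maps (Corollary~\ref{cor:affine}).

Several earlier ideas and results are relevant. Pruning a hierarchy of bounding balls is a
standard way to render such fractals \cite{HD}. The separation property we use is that of Bandt
and Graf \cite{BG}, and the word \emph{scenery} is borrowed from \cite{BF}. What is new in
Theorem~\ref{thm:intro-positive} is that the changing list of nearby pieces is maintained exactly
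by one continuous piecewise linear map.

On the complexity side, polynomial-time computability is known for self-similar sets with an
effective open set condition \cite{KKT} and for hyperbolic Julia sets \cite{Braverman}. Hardness
is known for specially built sets and domains that are not required to be self-similar
\cite{KKT,CK}, and for inverting a ReLU generator that is part of the input \cite{Lei}. Dube
\cite{Dube} encoded computation in affine attractors to prove undecidability results, again with
the maps as input. In our results the maps are fixed similarities, and the whole instance is
carried by the query point. We know of no earlier hardness result of this kind.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} collects notation and the parametric bound.
Section~\ref{sec:controller} constructs the scenery controller and proves
Theorem~\ref{thm:intro-positive}. Section~\ref{sec:hard} constructs the two hard curves and
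proves Theorems~\ref{thm:intro-hard} and~\ref{thm:intro-eth}. Section~\ref{sec:applications}
gives consequences and examples, and Section~\ref{sec:conclusions} lists some open questions.

\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Networks and CPwL maps}

A map is \emph{CPwL} if it is continuous and affine on each of finitely many polyhedra covering
its domain. Sums, maxima, minima and compositions preserve this class. Every CPwL map
\(\R^d\to\R^N\) is computed exactly by a ReLU network \cite{Arora}. Hence the \(n\)-fold iterate
of a fixed CPwL map has fixed width, depth \(O(n)\), and weights bounded independently of \(n\).
We write \(|\cdot|\) for the Euclidean norm and \(\ball_R\) for the closed ball of radius \(R\)
about the origin.

\subsection{Polygonal generators}

Let \(e\) be the first unit vector of \(\R^p\). Following \cite{loop}, a generator consists of
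points \(P_0=0,P_1,\dots,P_M=e\) and maps
\[
S_j(x)=P_j+A_jx,\qquad A_je=P_{j+1}-P_j,\qquad j=0,\dots,M-1 .
\]
We always assume that the \(S_j\) are Euclidean contractions. For a word \(w=w_1\cdots w_n\), put
\(S_w=S_{w_1}\circ\cdots\circ S_{w_n}\) and \(|w|=n\). Define
\[
\gamma_0(t)=\bigl(\ReLU(t)-\ReLU(t-1)\bigr)e,\qquad
\gamma_{n+1}(t)=\sum_{j=0}^{M-1}A_j\gamma_n(Mt-j).
\]
Then \(\gamma_{n+1}(t)=S_j(\gamma_n(Mt-j))\) on \([j/M,(j+1)/M]\), so
\(\gamma_n([0,1])=\Gamma_n\). The curves \(\gamma_n\) converge uniformly at a geometric rate to a
parametrization of the attractor \(K=\bigcup_jS_jK\); see \cite{Hutchinson}. The points
\(S_w(0)\) with \(|w|=N\) lie in \(K\), and they are \(2^{-n}\)-dense in \(K\) for some
\(N=O(n)\).

\subsection{The parametric bound}

We use the main theorem of \cite{loop}: if a homogeneous refinement operator \(V\) with a finite
matrix mask preserves a support window \([0,L]\), and \(\gamma\) is a CPwL curve supported there,
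then \(V^n\gamma\) has fixed width, depth \(O(n)\), and weights and biases at most exponential in
\(n\). The following consequence is in the range of the later affine theorems
\cite{affine,atlas}; we include a direct derivation.

\begin{proposition}[Parametric realization]
\label{prop:parametric}
For every generator, \(\gamma_n\) is computed by a network of fixed width, depth \(O(n)\) and
cost \(O(n)\).
\end{proposition}

\begin{proof}
The hat \(h(t)=\ReLU(1-|t|)\) satisfies \(h(t)=\sum_{|j|<M}(1-|j|/M)h(Mt-j)\). Put
\(\zeta_n=\gamma_n-\gamma_0\). Since \(\zeta_1\) vanishes outside \((0,1)\) and has its
breakpoints in \(M^{-1}\Z\),
\[
\zeta_{n+1}(t)=\sum_{j=0}^{M-1}\bigl(A_j\zeta_n(Mt-j)+\zeta_1(j/M)\,h(Mt-j)\bigr).
\]
Thus \((\zeta_n,h)\) is the \(n\)th iterate of \((0,h)\) under a homogeneous operator that
preserves the window \([-1,1]\). Translate the window to \([0,2]\), apply the cited theorem, and
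add \(\gamma_0\).
\end{proof}

\subsection{Separation}

The \emph{open set condition} asks for a nonempty open set \(U\) whose images \(S_jU\) are
pairwise disjoint subsets of \(U\). We need only a variant of the weak separation property
\cite{BG,Zerner}.

\begin{definition}
\label{def:separated}
A system of contracting similarities is \emph{separated} if the identity has a neighborhood, in
the space of affine maps, that contains \(S_v^{-1}S_w\) only when \(S_v=S_w\) and \(|v|=|w|\).
\end{definition}

\begin{lemma}[cf.\ \cite{BG}]
\label{lem:osc}
A system of contracting similarities with the open set condition is separated.
\end{lemma}

\begin{proof}
Let \(v\ne w\), and let \(r_{\max}<1\) be the largest ratio. If one word is a prefix of the
other, the ratio of \(S_v^{-1}S_w\) lies outside \((r_{\max},1/r_{\max})\). Otherwise
\(S_vU\cap S_wU=\emptyset\), so \(S_v^{-1}S_w\) sends a fixed point \(x_0\in U\) out of \(U\).
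Both alternatives fail in a neighborhood of the identity.
\end{proof}

\subsection{Boolean circuits}
\label{ss:circuits}

A \emph{formula of size \(m\)} is a conjunction of at most \(m\) clauses, each with at most three
literals, in at most \(m\) variables. The \emph{nonuniform exponential time hypothesis} is used
in the following form: for some \(c>0\) and infinitely many \(m\), no Boolean circuit of size
\(2^{cm}\) decides satisfiability of formulas of size \(m\). See \cite{IPZ} for the hypothesis
and for the passage to linearly many clauses.

\begin{lemma}[Circuit simulation]
\label{lem:simulation}
Fix the input dimension. For each network of cost \(s\) and each \(b\ge1\), there is a Boolean
circuit of size \((s+b)^{O(1)}\) that evaluates the network, with error at most \(2^{-b}\), at
all rational points of bit length at most \(b\). A rational network of total bit length \(s\)
can be evaluated exactly within the same bound.
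\end{lemma}

\begin{proof}
There are at most \(s+1\) affine layers, each of norm \(2^{O(s)}\), so all activations are at
most \(2^{b+O(s^2)}\). Rounding the parameters to multiples of \(2^{-t}\) changes the output by
at most \(2^{b+O(s^2)-t}\). Thus some \(t=O(b+s^2)\) suffices, and we hardwire the rounded
parameters. A rational network is evaluated exactly in polynomial time, because the product of
the denominators of its parameters and inputs is a common denominator of all activations.
\end{proof}

\section{Exact scenery controller and the implicit realization theorem}
\label{sec:controller}

\subsection{Overview}

A parameter \(t\) determines its digits, apart from a harmless ambiguity at the seam. A point
\(x\in\R^p\) does not: several pieces may be near \(x\), and it may take many further levels to
rule any of them out. We therefore follow all nearby pieces together. A list of these pieces
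would change discontinuously with \(x\), so we encode the unordered configuration instead.

The proof has four steps.
\begin{enumerate}[leftmargin=2em]
\item In \S\ref{ss:scenery}, we assign to each piece a state that transforms linearly under
magnification and subdivision.
\item In \S\ref{ss:encoding}, we encode separated configurations of states by finitely many
hats, and show that this encoding admits exact readouts.
\item In \S\ref{ss:exact}, we use the readouts to advance the configuration by one scale.
\item In \S\ref{ss:distance}, we recover the distance from the resulting orbit.
\end{enumerate}

Throughout this section, \(S_j(x)=P_j+r_jO_jx\) is a separated system with orthogonal matrices
\(O_j\), and \(X_0\) and \(\eta\) are as in Theorem~\ref{thm:intro-positive}. Write \(r_wO_w\)
for the linear part of \(S_w\). Choose \(R\ge1\) with \(X_0\subset\ball_R\) and
\(S_j\ball_R\subset\ball_R\) for all \(j\), and set
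\begin{equation}
\label{eq:constants}
\lambda=\min\{\tfrac12,r_0,\dots,r_{M-1}\},\qquad
H=\frac{8R}{\eta\lambda},\qquad
\rho=H+2R+\sqrt p,\qquad
\omega=\frac\lambda4 .
\end{equation}
Fix an integer \(\ell\) with \(r_{\max}^{\ell}<\lambda^2/2\). None of these constants depends on
\(n\) or \(x\).

\subsection{Sceneries}
\label{ss:scenery}

Given \(n\ge1\) and \(x\in\R^p\), the state of the word \(w\) at scale \(k\ge0\) is
\[
z_{k,w}=(u,r,O,\theta)
:=\Bigl(\lambda^{-k}O_w^{\mathsf T}\bigl(x-S_w(0)\bigr),\ \lambda^{-k}r_w,\ O_w,\ 2^{|w|-n}\Bigr)
\in\R^D,
\]
where \(D=p^2+p+2\). The \emph{scenery} \(Z_k\) is the set of these states over all finite words,
including the empty word and words longer than \(n\). Define the linear maps
\[
T(u,r,O,\theta)=(u/\lambda,\,r/\lambda,\,O,\,\theta),\qquad
C_j(u,r,O,\theta)=\bigl(O_j^{\mathsf T}(u-rP_j),\,rr_j,\,OO_j,\,2\theta\bigr).
\]
Since \(S_{wj}(0)=S_w(0)+r_wO_wP_j\), we have \(Tz_{k,w}=z_{k+1,w}\) and
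\(C_jz_{k,w}=z_{k,wj}\). For a word \(v=v_1\cdots v_i\), put \(C_v=C_{v_i}\cdots C_{v_1}\), so
that \(C_vz_{k,w}=z_{k,wv}\).

The states of interest lie in the compact window
\[
\Omega_0=\{(u,r,O,\theta):\ |u|\le\rho,\ \lambda\le r\le1,\ O\text{ orthogonal},\ 0\le\theta\le1\}.
\]
Let \(\Omega_t\) be its closed \(t\)-neighborhood. Distances in \(\R^D\) are measured in the
maximum norm. A state \(z_{k,w}\in\Omega_{2\omega}\) satisfies
\begin{equation}
\label{eq:window}
|u|\le\rho+\sqrt p,\qquad \lambda/2\le r\le5/4,\qquad |w|\le n,
\end{equation}
the last because \(\theta<2\).

\begin{lemma}[Separation and ancestry]
\label{lem:scenery}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item There is \(\delta\in(0,\omega]\), independent of \(n,x,k\), such that distinct points of
\(Z_k\cap\Omega_{2\omega}\) are at distance at least \(\delta\).
\item If \(z_{k+1,w}\in\Omega_{2\omega}\), then \(w\) has a prefix \(v\) with
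\(z_{k,v}\in\Omega_0\) and \(|w|-|v|\le\ell\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) To \(z=(u,r,O,\theta)\) associate the map \(g_z(y)=O(ry-u)\). For \(z=z_{k,w}\), this is
\(y\mapsto\lambda^{-k}(S_w(y)-x)\). Hence \(g_z^{-1}g_{z'}=S_v^{-1}S_w\) when \(z=z_{k,v}\) and
\(z'=z_{k,w}\). The points of \(\Omega_{2\omega}\) with orthogonal \(O\) form a compact set on
which \(r\ge\lambda/2\). By uniform continuity, there is \(\delta\) such that
\(g_z^{-1}g_{z'}\) lies in the neighborhood of Definition~\ref{def:separated} whenever two such
points are closer than \(\delta\). In that case \(S_v=S_w\) and \(|v|=|w|\), so \(z=z'\).

(ii) By \eqref{eq:window}, \(\lambda^{k+2}/2\le r_w\le\lambda^k\). Let \(v\) be the shortest
prefix of \(w\) with \(r_v\le\lambda^k\). Then \(r_v\ge\lambda^{k+1}\). Also
\(r_w/r_v\ge\lambda^2/2\), which gives \(|w|-|v|\le\ell\). Finally \(|v|\le n\), and
\(S_w(0)\in S_v\ball_R\) gives
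\[
|x-S_v(0)|\le\lambda^{k+1}(\rho+\sqrt p)+R\lambda^k\le\rho\lambda^k . \qedhere
\]
\end{proof}

\subsection{Encoding and readouts}
\label{ss:encoding}

Fix a periodic triangulation of \(\R^D\) into closed simplices of diameter at most \(\delta/4\),
with nodal hats \(\varphi_c\). Thus
\begin{equation}
\label{eq:hats}
0\le\varphi_c\le1,\qquad \sum_c\varphi_c(z)=1,\qquad \sum_c\varphi_c(z)\,c=z .
\end{equation}
Let \(\cN\) be the finite set of vertices of the simplices that meet \(\Omega_\omega\). For
\(c\in\cN\), the hat \(\varphi_c\) is supported in \(\Omega_{2\omega}\). We encode the scenery by
\[
E(Z_k):=\Bigl(\max_{z\in Z_k}\varphi_c(z)\Bigr)_{c\in\cN}\in\R^{\cN}.
\]

\begin{lemma}[Exact readout]
\label{lem:readout}
Let \(\psi\ge0\) be a CPwL function on \(\R^D\) supported in \(\Omega_\omega\). There is a CPwL
function \(\Psi\) on \(\R^{\cN}\) such that, for all \(n,x,k\),
\[
\Psi(E(Z_k))=\max_{z\in Z_k}\psi(z).
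\]
\end{lemma}

\begin{proof}
Let \(b\) bound the norm on \(\Omega_{3\omega}\), and put
\(\Lambda=\max\psi+b\operatorname{Lip}(\psi)\). For a simplex \(\Delta\) meeting
\(\Omega_\omega\) and a vector \(m\in\R^{\cN}\), let
\[
\mu_\Delta=\sum_{c\in\Delta}m_c,\qquad y_\Delta=\sum_{c\in\Delta}m_c\,c,
\]
where the sums run over the vertices of \(\Delta\). Define
\[
\Psi(m)=\max_\Delta\ \ReLU\bigl(\psi(y_\Delta)-\Lambda(1-\mu_\Delta)\bigr).
\]

Take \(m=E(Z_k)\), and fix \(\Delta\). The union of the supports of its vertex hats lies in
\(\Omega_{2\omega}\) and has diameter at most \(3\delta/4\). It therefore contains at most one
point of \(Z_k\). If it contains none, then \(\mu_\Delta=0\) and the term of \(\Delta\) is zero.
If it contains \(z\), then \(m_c=\varphi_c(z)\) for the vertices of \(\Delta\), and
\eqref{eq:hats} gives
\[
\|z-y_\Delta\|_\infty=\Bigl\|\sum_{c\notin\Delta}\varphi_c(z)\,c\Bigr\|_\infty
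\le b\,(1-\mu_\Delta).
\]
So the term of \(\Delta\) is at most \(\psi(z)\). This proves \(\Psi(m)\le\max_{Z_k}\psi\).

Conversely, a point \(z\in Z_k\) with \(\psi(z)>0\) lies in one of the simplices \(\Delta\). For
that simplex \(\mu_\Delta=1\) and \(y_\Delta=z\), and its term equals \(\psi(z)\).
\end{proof}

\subsection{Exact scenery controller}
\label{ss:exact}

Fix a CPwL cutoff \(0\le\chi\le1\) that equals \(1\) on \(\Omega_0\) and is supported in
\(\Omega_\omega\). For example, sum the hats of all vertices of simplices meeting \(\Omega_0\).

\begin{proposition}[Exact forward controller]
\label{prop:controller}
There are CPwL maps \(F_0:\R^{p+1}\to\R^{\cN}\) and \(F:\R^{\cN}\to\R^{\cN}\), independent of
\(n\), such that for all \(n\), \(x\) and \(k\ge0\),
\[
E(Z_0)=F_0(x,2^{-n}),\qquad E(Z_{k+1})=F(E(Z_k)).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:window}, only words of length at most \(\ell\) contribute to \(E(Z_0)\). Its
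\(c\)th coordinate is therefore \(\max_{|w|\le\ell}\varphi_c(C_w(x,1,I,2^{-n}))\), which defines
\(F_0\).

For \(c\in\cN\), put
\[
\psi_c=\min\Bigl\{\chi,\ \max_{|v|\le\ell}\varphi_c\circ T\circ C_v\Bigr\}.
\]
Since \(TC_vZ_k\subset Z_{k+1}\), we have \(\max_{Z_k}\psi_c\le\max_{Z_{k+1}}\varphi_c\).
Conversely, let \(z'\in Z_{k+1}\) with \(\varphi_c(z')>0\). By Lemma~\ref{lem:scenery}(ii),
\(z'=TC_vz\) for some \(z\in Z_k\cap\Omega_0\) and \(|v|\le\ell\). Then \(\chi(z)=1\), so
\(\psi_c(z)\ge\varphi_c(z')\). The two maxima are thus equal. Take the readout of \(\psi_c\) from
Lemma~\ref{lem:readout} as the \(c\)th coordinate of \(F\).
\end{proof}

\begin{remark}
For \(S_j(x)=(x+j)/M\) on the line, the words of length \(k\) have \(u=M^kx-i\) with \(i\) an
integer. Away from the ends of the unit interval, the configuration of these positions depends
only on \(M^kx\) modulo \(1\). It therefore moves on a loop. In this sense
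Proposition~\ref{prop:controller} extends the loop controller of \cite{loop}, which was our model
for it.
\end{remark}

\subsection{Distance readouts}
\label{ss:distance}

Put \(\kappa=1-\eta/2\), and choose a polyhedral norm on \(\R^p\) with
\(\kappa|y|\le\|y\|\le|y|\). We use a coarse estimate, valid for all words, and a fine estimate
for words of length \(n\):
\[
a(z)=\|u\|-Rr,\qquad
b(z)=\min_{y\in X_0}\|u-\ReLU(r)\,y\|+2H\ReLU(1-\theta).
\]
Both are CPwL. Indeed, for a convex polytope \(X'\), the epigraph of
\((u,r)\mapsto\min_{y'\in rX'}\|u-y'\|\) over \(r\ge0\) is a projection of a polyhedron. Note
that \(b(z_{k,w})\ge H\) if \(|w|<n\), while
\begin{equation}
\label{eq:fine}
\kappa\dist(x,S_wX_0)\le\lambda^kb(z_{k,w})\le\dist(x,S_wX_0)\qquad\text{if }|w|=n .
\end{equation}
Define
\[
\alpha_k=H-\max_{Z_k}\min\{H\chi,\ReLU(H-a)\},\qquad
\beta_k=H-\max_{Z_k}\min\{H\chi,\ReLU(H-b)\}.
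\]
By Lemma~\ref{lem:readout}, these are fixed CPwL functions of \(E(Z_k)\). They lie in
\([0,H]\), and the definition gives two properties:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \(\alpha_k\le\max\{0,a(z)\}\) for every \(z\in Z_k\cap\Omega_0\);
\item if \(\alpha_k<H\), then \(\alpha_k\ge a(z)\) for some \(z\in Z_k\cap\Omega_\omega\).
\end{enumerate}
The same holds for \(\beta_k\) and \(b\). Finally, set
\begin{equation}
\label{eq:Phi}
t_k=\min_{0\le i\le k}\lambda^i\beta_i,\qquad
d_k=\min\{t_k,\lambda^k\alpha_k\},\qquad
\Phi_n(x)=\max\{\|x\|-R,\ d_0,\dots,d_{n+1}\}.
\end{equation}

\begin{theorem}[Implicit realization of separated systems]
\label{thm:separated}
The conclusion of Theorem~\ref{thm:intro-positive} holds for every separated system, with
\(\Phi_n\) given by \eqref{eq:Phi}.
\end{theorem}

\begin{proof}
Write \(d=\dist(x,X_n)\).

\smallskip\noindent
\emph{Upper bound.} Since \(X_n\subset\ball_R\), we have \(\|x\|-R\le d\). We show that
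\(d_k\le d\). This is clear if \(d\ge H\lambda^k\), so assume \(d<H\lambda^k\). Choose \(w\) of
length \(n\) with \(\dist(x,S_wX_0)=d\). Every prefix \(v\) of \(w\) satisfies
\begin{equation}
\label{eq:prefix}
|x-S_v(0)|\le d+Rr_v .
\end{equation}
If \(r_w\le\lambda^k\), let \(v\) be the shortest prefix with \(r_v\le\lambda^k\). Then
\eqref{eq:prefix} gives \(z_{k,v}\in\Omega_0\) and \(\lambda^ka(z_{k,v})\le d\). By (R1),
\(\lambda^k\alpha_k\le d\). If \(r_w>\lambda^k\), choose \(0\le i<k\) with
\(\lambda^{i+1}\le r_w\le\lambda^i\). Then \eqref{eq:prefix} gives \(z_{i,w}\in\Omega_0\). By
(R1) and \eqref{eq:fine}, \(t_k\le\lambda^i\beta_i\le d\).

\smallskip\noindent
\emph{Lower bound.} Let \(z_{k,w}\in\Omega_\omega\). Then \(|w|\le n\), so \(S_w\ball_R\) meets
\(X_n\) and \(|x-S_w(0)|\ge d-Rr_w\). Since \(r_w\le2\lambda^k\), it follows that
\(\lambda^ka(z_{k,w})\ge\kappa d-4R\lambda^k\). If \(\beta_i<H\), the word supplied by (R2) has
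length exactly \(n\), so \(\lambda^i\beta_i\ge\kappa d\) by \eqref{eq:fine}. Together with (R2)
for \(\alpha_k\), this gives
\begin{equation}
\label{eq:lower}
d_k\ge\min\{H\lambda^k,\ \kappa d-4R\lambda^k\}.
\end{equation}
At \(k=n+1\), every word with \(|w|\le n\) has \(\lambda^{-k}r_w\ge2\). Hence
\(Z_{n+1}\cap\Omega_\omega\) is empty, \(\alpha_{n+1}=H\), and
\(d_{n+1}\ge\min\{H\lambda^{n+1},\kappa d\}\).

There are now three cases. If \(d\le H\lambda^{n+1}\), then \(d_{n+1}\ge\kappa d\). If
\(H\lambda^{k+1}<d\le H\lambda^k\) for some \(0\le k\le n\), then \(4R\lambda^k<\eta d/2\) by
\eqref{eq:constants}, and \eqref{eq:lower} gives \(d_k\ge(1-\eta)d\). If \(d>H\), then
\(\|x\|-R\ge\kappa d-2R\ge(1-\eta)d\).

\smallskip\noindent
\emph{Architecture.} At stage \(k\), store \(E(Z_k)\) and the two numbers
\[
\tilde t_k=\lambda^{-k}t_k,\qquad
\tilde\Phi_k=\lambda^{-k}\max\{\|x\|-R,d_0,\dots,d_k\}.
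\]
At \(k=0\), these form a fixed CPwL function of \((x,2^{-n})\). They are advanced by \(F\) and by
\[
\tilde t_{k+1}=\min\{\tilde t_k/\lambda,\ \beta_{k+1}\},\qquad
\tilde\Phi_{k+1}=\max\bigl\{\tilde\Phi_k/\lambda,\ \min\{\tilde t_{k+1},\alpha_{k+1}\}\bigr\}.
\]
This update is one fixed CPwL map. Apply it \(n+1\) times and output
\(\lambda^{n+1}\tilde\Phi_{n+1}\). The width is fixed, the depth is \(O(n)\), and the weights and
biases are bounded independently of \(n\).
\end{proof}

Theorem~\ref{thm:intro-positive} now follows from Lemma~\ref{lem:osc}.

\section{Programmable generators and the hardness theorems}
\label{sec:hard}

\subsection{Overview}

We construct planar curves on which the abscissa of a point spells out a program. The vertical
slice at that abscissa consists, up to a small error, of the outputs of all runs of the program.
The geometry is set up in \S\ref{ss:programmable}. In \S\ref{ss:rational}, four rational
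instructions are shown to express subset sum, and Theorem~\ref{thm:intro-hard} is deduced in
\S\ref{ss:equivalence}. In \S\ref{ss:eth}, one real parameter shortens the programs to nearly
linear length.

\subsection{Programmable generators}
\label{ss:programmable}

An \emph{instruction} \(I\) consists of a rational ratio \(r_I\in(0,1)\) and a finite nonempty
set \(\cF_I\) of maps of the form \(y\mapsto d\pm r_Iy\). A \emph{program} is a sequence
\(\pi=I_1\cdots I_N\) of instructions. Its ratio and its set of outputs are
\[
r_\pi=r_{I_1}\cdots r_{I_N},\qquad
Y_\pi=\{f_1\circ\cdots\circ f_N(0):\ f_t\in\cF_{I_t}\}.
\]
Put \(J=[\frac14,\frac34]\).

\begin{lemma}[Programmable generator]
\label{lem:programmable}
Take finitely many instructions with \(\sum_Ir_I<\frac14\). There are a planar similarity
generator, a constant \(R\ge1\), and rational maps \(h_I(x)=c_I+r_Ix\) sending \([0,1]\) into
\([\frac14,\frac12]\), with the following properties.
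\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item For \(f\in\cF_I\), the map \(W_{I,f}(x,y)=(h_I(x),f(y))\) sends \(\Gamma_n\) into
\(\Gamma_{n+1}\) and \(K\) into \(K\). The point \((\frac12,0)\) lies in \(K\) and in every
\(\Gamma_n\).
\item Let \(\pi=I_1\cdots I_N\) and \(h_\pi=h_{I_1}\circ\cdots\circ h_{I_N}\). Let \(X=K\), or
\(X=\Gamma_n\) with \(n\ge N\). Then, for \(x\in J\) and \(y\in\R\),
\[
\dist\bigl((h_\pi(x),y),X\bigr)\ge
\min\{r_\pi\dist(x,\partial J),\ \dist(y,Y_\pi)-Rr_\pi\}.
\]
\item The generator is rational if the instructions are. If \(\alpha>1\) and
\(2\sum_I(\#\cF_I+1)r_I^\alpha<1\), it can be chosen with \(\dim_HK\le\alpha\).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The chain.} Choose the \(c_I\) so that the intervals \(U_I=h_I([0,1])\) are disjoint
subsets of \([\frac14,\frac12]\). We draw an axis-parallel path from \((0,0)\) to
\((\frac12,0)\). Outside the columns \(U_I\times\R\), it runs along the \(x\)-axis. It crosses
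the column of \(I\) horizontally once for each \(f\in\cF_I\), at height \(f(0)\), in alternating
directions. One \(f\) is repeated if necessary to make the number of crossings odd. Vertical
segments on the two sides of the column join the crossings to each other and to the axis.
Complete the path to \((1,0)\) by its mirror image under \(\sigma(x,y)=(1-x,y)\).

Choose an integer \(R\) so that the path lies in \(\ball_{R/2}\). Each crossing is one edge of
the chain. Subdivide all other segments, symmetrically under \(\sigma\), into \emph{connector}
edges of length at most \(\beta\), where \(\beta R<\frac14\min_Ir_I\).

\smallskip\noindent
\emph{The maps.} In the first half of the chain, assign \(W_{I,f}\) to a rightward crossing and
\(W_{I,f}\circ\sigma\) to a leftward crossing. To a connector, assign the orientation-preserving
similarity that carries \(\Gamma_0\) to it. In the second half, use the maps \(\sigma S\sigma\),
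where \(S\) runs through the first half in reverse order. This is a similarity generator.

Its set of maps is invariant under conjugation by \(\sigma\). Hence every \(\Gamma_n\), and
\(K\), is invariant under \(\sigma\). In particular, \(W_{I,f}\circ\sigma\) and \(W_{I,f}\) give
the same image of each of these sets. Since \((\frac12,0)\) is a vertex of the chain and lies in
\(\Gamma_0\), we obtain (i).

\smallskip\noindent
\emph{The slices.} All ratios are below \(\frac12\), so \(\ball_R\) is mapped into itself and
contains every \(\Gamma_n\). A connector copy of \(\Gamma_n\) therefore stays within \(\beta R\)
of its edge. By induction, \(\Gamma_n\subset[0,1]\times\R\): a copy on a horizontal edge stays
over that edge, and the vertical edges have abscissae in \(J\).

Consider the strip \(h_I(J)\times\R\). It is at distance at least \(r_I/4\) from every connector
edge, so no connector copy meets it. Copies on crossings of other columns, including the mirrored
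ones, stay in their own columns. Thus every point of \(\Gamma_{n+1}\) in this strip lies in
\(W_{I,f}\Gamma_n\) for some \(f\in\cF_I\). The same holds with \(K\) in place of both polygons.

Since \(h_I(J)\subset J\), this can be iterated. Every point of \(X\) in \(h_\pi(J)\times\R\) is
of the form \(W_{I_1,f_1}\cdots W_{I_N,f_N}(q)\) with \(q\in\ball_R\). Its ordinate is within
\(Rr_\pi\) of \(Y_\pi\). A point outside the strip has abscissa at distance at least
\(r_\pi\dist(x,\partial J)\) from \(h_\pi(x)\). This proves (ii).

For (iii), subdividing segments into equal parts preserves rationality. The sum of the
\(\alpha\)th powers of all ratios is at most
\(2\sum_I(\#\cF_I+1)r_I^\alpha+L\beta^{\alpha-1}\), where \(L\) is the length of the path. For
small \(\beta\) this is less than \(1\), and covering \(K\) by the sets \(S_wK\) gives
\(\dim_HK\le\alpha\).
\end{proof}

\subsection{A rational instruction set}
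\label{ss:rational}

The obstacle to encoding subset sum is contraction. Later steps of a program contribute much
smaller numbers than earlier ones, whereas subset sum is easy for rapidly decreasing weights. We
therefore store the instance in \emph{residues}, and let the curve cancel everything else. The
cancellation uses numeration in a rational base, cf.\ \cite{AFS}. In such a base, \(k\) digits
reach a grid much finer than the scale to which the \(k\) steps contract. The scales gained in
this way are spent on writing one weight.

Fix an integer \(B>10^4\) coprime to \(10\). The four instructions are
\[
\begin{aligned}
\mathsf{erase}&:\quad y\mapsto(d\pm625y)/B,\qquad d\in\Z,\ |d|\le2B,\ \text{both signs allowed},\\
\mathsf{write}_0&:\quad y\mapsto y/50,\qquad
\mathsf{write}_1:\quad y\mapsto(1+y)/50,\qquad
\mathsf{idle}:\quad y\mapsto2y/25 .
\end{aligned}
\]
Their ratios sum to less than \(\frac14\). Given \(\alpha>1\), the condition in
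Lemma~\ref{lem:programmable}(iii) holds for large \(B\): the last three instructions contribute
at most \(0.48\), and \(\mathsf{erase}\) contributes \(O(B^{1-\alpha})\). Fix such a \(B\), and
call the resulting generator the \emph{rational generator}.

\begin{lemma}[Erasing]
\label{lem:erase}
The output set \(\Xi_k\) of the program \(\mathsf{erase}^k\) satisfies
\[
B^{-k}\Z\cap[-1,1]\ \subset\ \Xi_k\ \subset\ B^{-k}\Z .
\]
\end{lemma}

\begin{proof}
Put \(q=625\). Since the digit set is symmetric, \(B^k\Xi_k\) consists of the integers
\(\sum_{t=0}^{k-1}d_tq^tB^{k-1-t}\) with \(|d_t|\le2B\). Let \(a\) be an integer with
\(|a|\le B^k\). As \(q\) is invertible modulo \(B\), we can choose \(d_{k-1},\dots,d_1\), in this
order, in \(\{0,\dots,B-1\}\) so that \(a-\sum_{t\ge1}d_tq^tB^{k-1-t}\) is divisible by
\(B^{k-1}\). The quotient \(d_0\) satisfies \(|d_0|\le B+B\sum_{t\ge1}(q/B)^t\le2B\).
\end{proof}

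\begin{proposition}[Rational reduction]
\label{prop:rational}
For the rational generator there is a constant \(C\) with the following property. From a formula
of size \(m\), one can compute in polynomial time a rational point \(z\) such that, for \(X=K\)
and for \(X=\Gamma_n\) with \(n\ge Cm^2\),
\[
\text{satisfiable}\ \Longrightarrow\ z\in X,\qquad
\text{unsatisfiable}\ \Longrightarrow\ \dist(z,X)\ge2^{-Cm^2}.
\]
\end{proposition}

\begin{proof}
The standard reduction to subset sum \cite[\S34.5.5]{CLRS} gives \(l=O(m)\) positive integers
\(a_1,\dots,a_l\) of \(O(m)\) bits each, and a target \(0\le a_*\le\sum_ia_i\). Put
\(b=2a_*-\sum_ia_i\), and choose \(k=O(m)\) with \(2^k>2\sum_ia_i\). The formula is satisfiable
exactly when
\begin{equation}
\label{eq:congruence}
\sum_{i=1}^l\epsilon_ia_i\equiv b\pmod{2^k}\qquad\text{for some }\epsilon\in\{\pm1\}^l .
\end{equation}

\smallskip\noindent
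\emph{The program.} For bits \(e_{i,t}\) to be chosen below, the \(i\)th module is
\[
\mathsf{erase}^k\ \mathsf{write}_{e_{i,1}}\cdots\mathsf{write}_{e_{i,k}}\ \mathsf{idle}^k .
\]
Its ratio is \((625/B)^k\,50^{-k}(2/25)^k=B^{-k}\). Let \(\pi\) consist of the \(l\) modules,
followed by \(k+\lceil\log_2(2R)\rceil\) further copies of \(\mathsf{idle}\). Its length is
\(N=O(m^2)\). With \(u=2^{-k}B^{-kl}\), we have \(Rr_\pi\le u/2\).

The erasing part of a module can contribute any element of \(\Xi_k\) and leave either sign,
whatever sign it receives. The other instructions preserve the sign. Hence
\begin{equation}
\label{eq:outputs}
Y_\pi=\Bigl\{\sum_{i=1}^lB^{-k(i-1)}\xi_i+\sum_{i=1}^l\epsilon_iw_i:\
\xi_i\in\Xi_k,\ \epsilon_i=\pm1\Bigr\},
\qquad
w_i=\frac{625^k}{B^{ki}}\sum_{t=1}^k\frac{e_{i,t}}{50^t}.
\end{equation}
In units of \(u\), the weights are the integers
\[
w_i/u=B^{k(l-i)}\sum_{t=1}^ke_{i,t}\,2^{k-t}\,25^{2k-t}.
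\]
The coefficient of \(e_{i,t}\) is \(2^{k-t}\) times an odd number. We can therefore choose
\(e_{i,k},\dots,e_{i,1}\), in this order, so that \(w_i/u\equiv a_i\pmod{2^k}\).

\smallskip\noindent
\emph{The target.} We claim that \(y=bu\) lies in \(Y_\pi\) if and only if
\eqref{eq:congruence} holds. The first sum in \eqref{eq:outputs} lies in
\(B^{-kl}\Z=2^ku\Z\), which proves one direction. Conversely, suppose that \(\epsilon\) solves
\eqref{eq:congruence}. Then \(y-\sum_i\epsilon_iw_i\) lies in \(B^{-kl}\Z\), and its absolute
value is at most \(B^{-kl}+2/49<1\). Expanding it in base \(B^k\) and applying
Lemma~\ref{lem:erase} expresses it as \(\sum_iB^{-k(i-1)}\xi_i\) with \(\xi_i\in\Xi_k\).

Put \(z=(h_\pi(\frac12),y)\). If \(y\in Y_\pi\), then \(z\in X\) by
Lemma~\ref{lem:programmable}(i). Otherwise \(\dist(y,Y_\pi)\ge u\), because
\(Y_\pi\subset u\Z\). Lemma~\ref{lem:programmable}(ii) then gives
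\(\dist(z,X)\ge r_\pi/4\ge2^{-O(m^2)}\).
\end{proof}

\subsection{The equivalence with \texorpdfstring{\(\NP\subset\Ppoly\)}{NP in P/poly}}
\label{ss:equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:intro-hard}]
We use the rational generator. Clearly (ii) implies (i).

Take \(n=\lceil Cm^2\rceil\). At the point \(z\) of Proposition~\ref{prop:rational}, a
\(2^{-n}\)-indicator of \(K\) or of \(\Gamma_n\) is at most \(0\) for a satisfiable formula and
at least \(1\) for an unsatisfiable one. If its cost is \(s\), Lemma~\ref{lem:simulation} gives a
circuit of size \((s+m)^{O(1)}\) for formulas of size \(m\). A rational network with zero set
\(\Gamma_n\) can be evaluated exactly at \(z\), with the same result. This proves that (i)
implies (iii), and also the last assertion of the theorem.

Now assume (iii), and let \(K\subset\R^p\) be the limit of any rational generator. We combine bit
extraction \cite{BMM} with a vote among shifted copies, in the spirit of \cite{LSYZ}. Choose
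\(h=2^{-n-O(1)}\), a power of two, with \(3h\sqrt p<2^{-n}\). Choose \(N=O(n)\) so that the
points \(S_w(0)\), \(|w|=N\), are \(h\)-dense in \(K\). Call \(a\in\Z^p\) \emph{near} if
\(\|S_w(0)-ha\|_\infty\le2h\) for some word of length \(N\). With \(n\) given in unary, this is
an \(\NP\) predicate. By (iii), it has polynomial-size circuits, and their gates can be
implemented by ReLU neurons on Boolean inputs.

First clip the input \(x\) to a fixed cube containing the \(1\)-neighborhood of \(K\). This fixes
\(K\) and preserves the property \(\dist(x,K)\ge2^{-n}\). Put \(\vartheta=1/(2p+1)\), and form
the vectors
\[
x^{(i)}=x/h+i\vartheta(1,\dots,1),\qquad i=0,\dots,2p .
\]
After adding a fixed integer to make the coordinates positive, extract the \(O(n)\) binary digits
of \(\lfloor x^{(i)}\rfloor\) by successive comparison and subtraction. For the comparisons use
the ramp that is \(0\) on \((-\infty,-\vartheta]\) and \(1\) on \([0,\infty)\). The digits are
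exact unless some coordinate of \(x^{(i)}\) has fractional part in \((1-\vartheta,1)\). Each
coordinate spoils at most one \(i\), so at least \(p+1\) copies are exact.

Feed each copy to the circuit, with output \(0\) for near and \(1\) otherwise, and clip the
result to \([0,1]\). Since \(\|h\lfloor x^{(i)}\rfloor-x\|_\infty\le h\), an exact copy returns
\(0\) if \(x\in K\), and \(1\) if \(\dist(x,K)\ge2^{-n}\). The sum of the \(2p+1\) results, minus
\(p\), is a \(2^{-n}\)-indicator of polynomial cost. This proves (ii).
\end{proof}

\subsection{Programs of nearly linear length}
\label{ss:eth}

The preceding programs spend \(O(m)\) steps on each weight. If one translation is an arbitrary
real number \(\tau\), a single step can add a shifted copy of the entire expansion of \(\tau\).
To use this, we rewrite satisfiability in terms of shifts of a few fixed patterns.

\begin{lemma}[Shifted patterns]
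\label{lem:patterns}
Let \(\nu\ge4\), \(T=2\nu+30\) and \(A=(2\nu+2)2^\nu\). There are polynomials
\(g_0,\dots,g_{T-1}\) of degree less than \(A\), depending only on \(\nu\), each with at most
three nonzero coefficients, all equal to \(\pm1\), such that the following holds. From a formula
of size \(m\le2^\nu/12\), one can compute in time \(2^{O(\nu)}\) a set
\(\cA\subset\{0,\dots,A-1\}\times\{0,\dots,T-1\}\) and integers \(|b_v|\le3\) such that, for all
\(\xi\in\{0,1\}^{\cA}\),
\[
\sum_{v<A}b_vZ^v-\sum_{(a,j)\in\cA}\xi_{a,j}Z^ag_j(Z)=\sum_{v<A}e_v(\xi)Z^v,
\qquad |e_v(\xi)|\le8 .
\]
The formula is satisfiable if and only if all \(e_v(\xi)\) vanish for some \(\xi\).
\end{lemma}

\begin{proof}
Replace the occurrences of each variable by distinct copies tied together by a cycle of
implications. There are then at most \(4m\) variables and \(4m\) clauses, and each variable
occurs at most three times.

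The Bene\v s network has nodes \((l,a)\) with \(0\le l\le2\nu\) and \(0\le a<2^\nu\). Each edge
increases \(l\) by one and changes at most one binary digit of \(a\). Every one-to-one assignment
of inputs (\(l=0\)) to outputs (\(l=2\nu\)) is realized by node-disjoint paths, which can be
found in polynomial time \cite[\S3.2]{Leighton}.

Number variables and clauses from \(0\). Assign inputs \(3i,3i+1,3i+2\) to the occurrences of
variable \(i\), and outputs \(3i,3i+1,3i+2\) to the literals of clause \(i\). Route each
occurrence to its literal, and extend the path by one edge to the clause node \((2\nu+1,3i)\).
Give node \((l,a)\) the number \(l2^\nu+a<A\). Along every edge, the number increases by one of
the \(2\nu+1\) values \(\Delta=2^\nu\) or \(\Delta=2^\nu\pm2^i\), \(0\le i<\nu\).

The list \(g_j\) consists of the polynomials \(Z^\Delta-1\), the \(27\) polynomials
\(s_0+s_1Z+s_2Z^2\) with \(s_i\in\{0,\pm1\}\), and two further copies of the constant \(1\). The
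unknowns are as follows.
\begin{itemize}[leftmargin=2em]
\item A used edge from node \(a\) to node \(a+\Delta\) has the pattern \(Z^a(Z^\Delta-1)\).
\item Variable \(i\) has the pattern \(Z^{3i}(s_0+s_1Z+s_2Z^2)\), where each coefficient is
\(1\), \(-1\) or \(0\) according as that occurrence is positive, negative or absent.
\item Each clause node \(a\) has two slack unknowns with the pattern \(Z^a\).
\end{itemize}
Put \(b_v=-1\) at the inputs of negative occurrences, \(b_v=3\) at clause nodes, and \(b_v=0\)
elsewhere. The equations at the inputs and along the paths force each path to carry the truth
value of its literal. The equation at a clause node can be met exactly when at least one incoming
value is \(1\). At most five unknowns occur at any node, so \(|e_v|\le8\).
\end{proof}

Let \(B=100\). For \(\nu=4,8,12,\dots\), with the corresponding \(T\), \(A\) and \(g_j\), define
\[
n_\nu=\nu TA,\qquad
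\tau_\nu=\sum_{j<T}B^{\nu j}g_j(B^{-\nu T}),\qquad
\tau=\sum_\nu B^{-4n_\nu}\tau_\nu .
\]
Then \(n_\nu=O(\nu^32^\nu)\), and
\begin{equation}
\label{eq:tau}
n_{\nu+4}\ge16n_\nu,\qquad \tau_\nu\in B^{-n_\nu}\Z,\qquad |\tau_\nu|\le B^{n_\nu}.
\end{equation}
Apply Lemma~\ref{lem:programmable} to the three instructions
\[
\mathsf{skip}:\ y\mapsto\frac yB,\qquad
\mathsf{fill}:\ y\mapsto\frac{d+y}B,\qquad
\mathsf{choose}:\ y\mapsto\frac{d+\xi\tau+y}B,
\]
where \(d\in\{0,\dots,B-1\}\) and \(\xi\in\{0,1\}\).

\begin{proposition}[Nearly linear reduction]
\label{prop:real}
Let \(K\) be the limit of this generator. From a formula of size \(m\ge2\), one can compute in
polynomial time a rational point \(z\) such that \(z\in K\) if the formula is satisfiable, and
\(\dist(z,K)\ge2^{-Cm\log^3m}\) otherwise. Here \(C\) is an absolute constant.
\end{proposition}

\begin{proof}
Take the least admissible \(\nu\) with \(2^\nu\ge12m\), and apply Lemma~\ref{lem:patterns}. Let
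\(N=5n_\nu+N_0\), where \(N_0\) is a fixed integer with \(B^{N_0}\ge8R\). The program \(\pi\) has
length \(N=O(m\log^3m)\). It has \(\mathsf{choose}\) at the positions
\[
t(a,j)=1+\nu(Ta+j)\le n_\nu,\qquad(a,j)\in\cA,
\]
it has \(\mathsf{skip}\) at the positions
\[
t_v=1+4n_\nu+\nu Tv\le5n_\nu,\qquad 0\le v<A,
\]
and it has \(\mathsf{fill}\) elsewhere. Thus \(Y_\pi\) consists of the numbers
\(\tau\sum_{\cA}\xi_{a,j}B^{-t(a,j)}+y_0\), where \(y_0\) is any \(N\)-digit fraction in base
\(B\) whose digits at the positions \(t_v\) are zero. Put
\[
y=\tfrac12+\sum_{v<A}\bigl(b_v+\tfrac12\bigr)B^{-t_v},\qquad
y(\xi)=y-\tau\sum_{\cA}\xi_{a,j}B^{-t(a,j)}\in(0,1).
\]
We claim that
\begin{equation}
\label{eq:digit}
B^{t_v}y(\xi)\in e_v(\xi)+[\tfrac14,\tfrac34]+B\Z,\qquad 0\le v<A .
\end{equation}

By \eqref{eq:tau}, the summands of \(\tau\) with index below \(\nu\) contribute a multiple of
\(B^{-2n_\nu}\) to \(y(\xi)\). After multiplication by \(B^{t_v}\), this lies in \(B\Z\). The
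summands with index above \(\nu\) contribute at most \(2B^{5n_\nu-48n_\nu}<\frac18\) after that
multiplication.

The summand with index \(\nu\) contributes at most \(3T^2A\) terms \(\pm\xi_{a,j}B^{-t}\). There
is one for each \((a,j)\in\cA\), each \(j'<T\), and each monomial \(\pm Z^i\) of \(g_{j'}\), and
its exponent is
\[
t=1+4n_\nu+\nu\bigl(T(a+i)+j-j'\bigr).
\]
Since \(|j-j'|<T\), we have \(t=t_v\) exactly when \(j'=j\) and \(a+i=v\). These terms, together
with the \(v\)th term of \(y\), contribute \(e_v(\xi)+\frac12\) to \(B^{t_v}y(\xi)\). Every other
exponent, here or in the sum defining \(y\), differs from \(t_v\) by at least \(\nu\). The terms
with smaller exponent, and the initial \(\frac12\), contribute multiples of \(B\). The terms with
larger exponent contribute at most \((3T^2A+4A)B^{-\nu}<\frac18\). This proves \eqref{eq:digit}.

Let \(x_*\in(\frac14,\frac12)\) be the fixed point of \(h_{\mathsf{fill}}\), and put
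\(z=(h_\pi(x_*),y)\). This point is rational. By Lemma~\ref{lem:programmable}(i), \(K\) contains
\(\{x_*\}\times[0,1]\), the attractor of the maps \(W_{\mathsf{fill},f}\).

Suppose that all \(e_v(\xi)\) vanish. By \eqref{eq:digit}, the digits of \(y(\xi)\) at the
positions \(t_v\) are zero. So \(y(\xi)=y_0+B^{-N}y'\), with \(y_0\) as above and
\(y'\in[0,1]\). Then \(z\) is the image of \((x_*,y')\) under a run of \(\pi\), and \(z\in K\).

Suppose that the formula is unsatisfiable. For every \(\xi\) there is a \(v\) with
\(1\le|e_v(\xi)|\le8\), whereas \(B^{t_v}y_0\in[0,1]+B\Z\) for every admissible \(y_0\). By
\eqref{eq:digit}, \(\dist(y,Y_\pi)\ge\frac14B^{-5n_\nu}\ge2Rr_\pi\).
Lemma~\ref{lem:programmable}(ii) gives \(\dist(z,K)\ge B^{-N}\dist(x_*,\partial J)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-eth}]
Take \(n=\lceil Cm\log^3m\rceil\). By Proposition~\ref{prop:real} and
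Lemma~\ref{lem:simulation}, a \(2^{-n}\)-indicator of \(K\) of cost \(s\) gives a circuit of size
\((s+m)^{O(1)}\) for formulas of size \(m\). The hypothesis forces \(s\ge2^{c'm}\) for some
\(c'>0\) and infinitely many \(m\). Since \(m\) is at least a constant multiple of
\(n/\log^3n\), the theorem follows.
\end{proof}

\section{Corollaries and applications}
\label{sec:applications}

\subsection{Limit sets and simple planar curves}

\begin{corollary}[Limit sets]
\label{cor:limit}
The attractor \(K\) of a separated system of similarities has \(2^{-n}\)-indicators of fixed
width, depth \(O(n)\) and cost \(O(n)\).
\end{corollary}

\begin{proof}
Let \(\varepsilon=2^{-n}\), \(X_0=\{0\}\) and \(\eta=\frac12\). For some \(N=O(n)\), the
Hausdorff distance from \(X_N\) to \(K\) is at most \(\varepsilon/8\). Then
\(\Phi_N\le\varepsilon/8\) on \(K\), and \(\Phi_N\ge7\varepsilon/16\) at distance at least
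\(\varepsilon\) from \(K\). Take \(4\Phi_N/\varepsilon-\frac12\).
\end{proof}

\begin{corollary}[Simple planar curves]
\label{cor:simple}
If a planar similarity generator has an injective limit parametrization, then the conclusions of
Theorem~\ref{thm:intro-positive} and Corollary~\ref{cor:limit} hold for it.
\end{corollary}

\begin{proof}
The attractor is connected, and two distinct pieces \(S_iK\) and \(S_jK\) share at most one
point. Bandt and Rao \cite{BR} proved that a connected self-similar set in the plane whose pieces
have finite intersections satisfies the open set condition.
\end{proof}

\subsection{Classical generators}

\begin{example}[Koch and Hilbert-type polygons]
The Koch generator satisfies the open set condition with an open triangle. The homogeneous
Hilbert-type generators of \cite{loop} satisfy it with the open unit cube. So
Theorem~\ref{thm:intro-positive} applies to them.

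The Koch polygons also show that linear depth is necessary at fixed width. A network of width
\(W\) and depth \(L\) is affine on each of at most \(3^{WL}\) convex sets, determined by the
signs of its preactivations. Its zero set is thus a union of at most \(3^{WL}\) convex sets. The
\(n\)th Koch polygon is simple, has \(4^n\) edges, and turns at every interior vertex. A convex
subset of it contains at most one edge midpoint, so \(3^{WL}\ge4^n\).
\end{example}

\begin{example}[Dragon curves]
The L\'evy and Heighway dragons \cite{Levy,DK} have similarity dimension \(2\) and positive area.
By Schief's theorem \cite{Schief}, positive Hausdorff measure in the similarity dimension implies
the open set condition. So Theorem~\ref{thm:intro-positive} applies. Comparing areas shows that
the closure of any bounded admissible open set is the dragon itself, which is not a polyhedron.
These systems are therefore outside the scope of both theorems of \cite{fractals}.
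\end{example}

\begin{example}[Overlapping lattice rules]
Suppose that \(A_j=O_j/q\) and \(P_j\in q^{-1}\Z^p\), where \(q\ge2\) is an integer and the
\(O_j\) are signed permutation matrices. If \(|v|=|w|\), then \(S_v^{-1}S_w\) is an isometry
preserving \(\Z^p\). Otherwise its ratio is a nonzero power of \(q\). The system is therefore
separated, however often the chain retraces itself, and Theorem~\ref{thm:separated} applies. So
overlaps do not by themselves cause hardness.
\end{example}

\subsection{Drawing a self-similar curve}

A compact set \(K\subset\R^2\) is \emph{computable in polynomial time} if an algorithm, given a
dyadic point \(z\) and a unary integer \(n\), runs in polynomial time, accepts when
\(\dist(z,K)\le2^{-n}\), and rejects when \(\dist(z,K)\ge2^{1-n}\); cf.\ \cite{Braverman}. This
is the problem of coloring one pixel of a magnified picture.

\begin{corollary}[Pixel problem]
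\label{cor:pixel}
The limit of the rational generator is computable in polynomial time if and only if
\(\mathrm P=\NP\).
\end{corollary}

\begin{proof}
Given such an algorithm, take \(n=\lceil Cm^2\rceil+2\), and apply it to a dyadic point within
\(2^{-n}\) of the point in Proposition~\ref{prop:rational}. This decides satisfiability.
Conversely, choose \(N=O(n)\) so that the points \(S_w(0)\), \(|w|=N\), are \(2^{-n-1}\)-dense in
\(K\). It suffices to decide whether one of them is within \(3\cdot2^{-n-1}\) of \(z\), and this
is an \(\NP\) question.
\end{proof}

\subsection{Self-affine arcs}

For affine maps, knowing the exact zero set need not help to estimate the distance.

\begin{corollary}[A simple arc with a hard distance function]
\label{cor:affine}
There is a system of rational affine contractions of \(\R^3\), satisfying the open set condition,
whose iterates \(\widehat\Gamma_n\) of a segment are simple polygons converging to a simple arc,
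with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \(\widehat\Gamma_n\) is the zero set of a network of fixed width and cost \(O(n)\).
\item If, for some constant \(\Lambda\ge1\), networks of polynomial cost satisfy
\(\Lambda^{-1}\dist(\cdot,\widehat\Gamma_n)\le\Phi_n\le\dist(\cdot,\widehat\Gamma_n)\) for all
\(n\), then \(\NP\subset\Ppoly\).
\end{enumerate}
\end{corollary}

\begin{proof}
Lift the rational generator to \(\widehat S_j(q,t)=(S_jq,(t+j)/M)\), and start from the segment
joining \((0,0)\) to \((e,1)\). Then \(\widehat\Gamma_n\) is the graph of \(\gamma_n\) over
\([0,1]\), and the limit is the graph of the limit parametrization. The open set condition holds
with \(\operatorname{int}\ball_R\times(0,1)\). For (i), apply Proposition~\ref{prop:parametric}
to \(\|q-\gamma_n(t)\|_1+\ReLU(-t)+\ReLU(t-1)\).

For (ii), let \(S_j\) be the map of the \(\mathsf{idle}\) crossing. Its ratio \(r=2/25\)
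satisfies \(rM\ge2\). Take \(z\) and \(\pi\) from the proof of
Proposition~\ref{prop:rational}, and let \(n\ge L+Cm^2\), where \(L\) is chosen below. Let
\(t_0\) be the left endpoint of the parameter interval of the word \(j^L\), and put
\(\hat z=(S_j^Lz,t_0)\).

If the formula is satisfiable, then \(S_j^Lz=\gamma_n(t)\) for some \(t\) in that interval, so
\(\dist(\hat z,\widehat\Gamma_n)\le M^{-L}\). If it is not, apply
Lemma~\ref{lem:programmable}(ii) to the program \(\mathsf{idle}^L\pi\), whose output set is
\(r^LY_\pi\). This gives
\[
\dist(\hat z,\widehat\Gamma_n)\ge\dist(S_j^Lz,\Gamma_n)\ge r^L2^{-Cm^2}.
\]
For some \(L=O(m^2)\), the right side is at least \(3\Lambda M^{-L}\). Then
\(\Phi_n(\hat z)\le M^{-L}\) in the first case and \(\Phi_n(\hat z)\ge3M^{-L}\) in the second.
Lemma~\ref{lem:simulation} distinguishes the two with a circuit of polynomial size.
\end{proof}

\section{Conclusions}
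\label{sec:conclusions}

Parametrizing a refinement curve requires following one address, and its cost is linear in the
level for every generator. Describing the curve implicitly requires a search among addresses. For
separated similarities this search has bounded breadth, and one CPwL controller carries it out
exactly, so the implicit cost is linear as well. Without separation, the search on a single
planar self-similar curve can express satisfiability. The implicit cost is then superpolynomial
unless \(\NP\subset\Ppoly\), and for our second curve it is nearly exponential under the
nonuniform exponential time hypothesis.

Several questions remain. Our lower bounds charge for the size of the weights, and we have not
treated networks with unrestricted real weights. We do not know whether the nearly linear
reduction can be achieved with rational similarities, for which our programs have quadratic
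length. We also do not know whether every simple self-affine curve in the plane has indicators of
polynomial cost.

\end{document}
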